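\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Jacobian-Free Backpropagation Finds the Globally Optimal Controller When the Value Function Is Smooth and Representable and the Inner Step Is Graded in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian-Free Backpropagation (JFB) trains feedback controllers whose Hamiltonian has no closed form. It is known to approach stationary points when it stays aligned with the true gradient. We prove convergence to the \emph{global} optimum for nonconvex, deterministic, finite-horizon problems. Besides boundedness, we assume that the value function has a Lipschitz gradient, that the Hamiltonian is strongly concave at the true costate, and that the linearized model represents the value function to accuracy $\zeta$. If the step size of the inner fixed-point map grows exponentially along the trajectory, then $N$ projected minibatch updates give average excess cost $O(1/N+\zeta^2)$. No contraction, conditioning, variance or coverage condition is needed, and exact gradient descent can fail under the same hypotheses. The constant is exponential in the horizon. Two variants remove this dependence. One uses JFB as a cutting plane and needs an exponentially accurate model. The other adds a residual safeguard. It needs unconstrained controls, more smoothness, a stable optimal flow and an accurate closed-loop adjoint.
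\end{abstract}

\section{Introduction}

We study the training of feedback controllers for
\begin{equation}\label{eq:oc}
\min_{u(\cdot)}\ \int_0^T L(t,z,u)\,dt+G(z(T)),\qquad \dot z=f(t,z,u),\quad z(0)=x,
\end{equation}
with state $z\in\R^n$ and controls in a closed convex set $U\subseteq\R^m$. The dynamics may be nonlinear and the costs nonconvex. If the value function $V$ is differentiable, the optimal feedback maximizes
\[
\Hc(t,z,q,u)=-\inner{q}{f(t,z,u)}-L(t,z,u)
\]
over $u$ at the costate $q=\nabla V(t,z)$. Gelphman, Verma, Yang, Osher and Wu Fung \cite{g25,g26} replace $V$ by a network $\phi_\theta$ and compute the maximizer by a fixed-point iteration. They train $\theta$ with JFB \cite{jfb}, which differentiates only the last step of that iteration. The method handles problems with more than a thousand states.

The analysis in \cite{g26} treats JFB as an inexact gradient. It assumes that the inner map is a $\gamma$-contraction and that a Gram matrix of the network has condition number below $1/\gamma$. It also assumes that the gradient integrands vary little across samples and over time. The conclusion is convergence to stationarity. Noncontractive maps and local maximizers are left open there, and the analysis does not say whether the learned controller is close to optimal.

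Alignment with the gradient cannot settle the last question, because the training objective has spurious local minima even for a scalar linear-quadratic problem. We instead show that JFB is aligned with $\theta-\bar\theta$, where $\bar\theta$ represents $V$. At time $t$, JFB measures the error in $\nabla\phi_\theta$ up to a disturbance caused only by errors at later times. Giving later times more weight makes the disturbance harmless. The step size of the inner map supplies such a weight at no cost.

\subsection{Our Contribution}

Our convergence results assume a value function without shocks, strong concavity of $\Hc$ at the true costate, bounds along rollouts, and a model whose linearization approximates $V$ (Assumptions \ref{as:V}--\ref{as:model}).
\begin{itemize}
\item \textbf{Global convergence of JFB.} With a time-graded inner step, projected minibatch JFB has average excess cost $O(1/N+\zeta^2)$ from every initialization (Theorem \ref{th:main}). Excess cost is measured against all admissible controls. The inner solver may return any fixed point, and the adjoint may be the one produced by automatic differentiation. Exact gradient descent has no such guarantee (Proposition \ref{pr:trap}).
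\item \textbf{Linear dependence on the horizon for accurate models.} The JFB direction is a separating hyperplane. Suppose the model has $P$ parameters and exponentially small error, and fix the constants in the assumptions. Then a cutting-plane version produces only $O(P^2(T+\log(1/\epsilon)))$ rollouts that are not $\epsilon$-optimal (Theorem \ref{th:cut}). No stability is assumed.
\item \textbf{Polynomial bounds for approximate models.} For smoother unconstrained problems with a stable optimal flow, we add a safeguard to JFB with a constant inner step and a closed-loop adjoint. The iteration count and the required model accuracy are polynomial in the dimension and the problem constants, with no further dependence on $T$ (Theorem \ref{th:safe}). This covers two-layer networks of polynomial width when $V$ has a bounded tangent-feature representation (Proposition \ref{pr:net}).
\end{itemize}

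\section{Related Works}

JFB was introduced in \cite{jfb} and is a form of one-step differentiation \cite{bolte}. For control, \cite{g25} proves descent for individual samples and \cite{g26} proves stationarity for minibatches. Later papers treat safety filters \cite{cbf} and truncated differentiation in mean-field games \cite{mfg}. We know of no earlier global optimality theorem for JFB in control.

Formula \eqref{eq:d} below identifies JFB as a regression of $\nabla\phi_\theta$ on an adjoint. It therefore belongs to the family of value-gradient methods. For that family, one choice of weight recovers the policy gradient \cite{fair08}, and other choices can diverge \cite{fair11}. Adjoint matching uses a similar regression, and its critical points in an unrestricted function class are optimal \cite{am,am2}.

Global convergence of policy gradients is known for linear-quadratic problems \cite{fazel}, under closure and coverage conditions \cite{br}, and for function-space updates in stochastic control \cite{rsz,zl}. Stochastic methods for the linear programming formulation assume a bounded optimal occupation density \cite{bkb}. Residual minimization converges at infinite width for a class of nonlinear PDEs \cite{ssc}. Mistake bounds for deterministic systems with a realizable action-value function go back to \cite{wvr}, which uses optimism. Here the parameters are shared across time, the dynamics have no noise, and the initial distribution is arbitrary.

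Several of our tools are borrowed. Distance to a target parameter is the potential in the analysis of the perceptron \cite{nov} and of GLM-tron \cite{glm}. Lemma \ref{le:track} plays the role of a positive-real condition in recursive identification \cite{ljung}. Exponentially weighted norms are standard for Volterra equations and have been used for policy iteration \cite{kss}. Our safeguard draws on time-ordered training \cite{deepreach,causal}, on envelope gradients for implicit Hamiltonians \cite{idr}, and on derivative matching under incremental stability \cite{tasil}. The treatment of wide networks follows the linearization argument of \cite{caogu}.

\section{Background}

\subsection{Optimal Control}

Let $V(t,z)$ be the infimum of the cost in \eqref{eq:oc} started from $(t,z)$. An unadorned $\nabla$ acts on $z$. Where $V$ is $C^1$, define the advantage
\[
\Ac(t,z,u)=\partial_tV(t,z)-\Hc(t,z,\nabla V(t,z),u).
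\]
By dynamic programming \cite{fs}, $\Ac\ge0$ for $u\in U$, and $\Ac$ vanishes along an optimal trajectory with continuous control. Integrating $\frac{d}{dt}V(t,z(t))$ along any trajectory gives
\begin{equation}\label{eq:pd}
\int_0^TL\,dt+G(z(T))-V(0,x)=\int_0^T\Ac(t,z(t),u(t))\,dt .
\end{equation}

\subsection{Implicit Deep Learning}

An inner solver $\mathsf u(t,z,q)$ returns a first-order point of $\Hc(t,z,q,\cdot)$ on $U$. The learned feedback $u_\theta=\mathsf u(t,z,\nabla\phi_\theta)$ is thus a fixed point of
\[
T_\theta(u;t,z)=\Pi_U\big(u+\eta(t)\nabla_u\Hc(t,z,\nabla\phi_\theta,u)\big),
\]
where $\Pi$ denotes Euclidean projection. The fixed points do not depend on $\eta(t)>0$. The forward solve may therefore use any method, and $\eta$ matters only in the one step that is differentiated.

A \emph{rollout} is a trajectory $(z(t),u(t))$ of the feedback $u_\theta$. Along it, put $B=\partial_uf$ and define the adjoint $p$ and the residual $h$ by
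\begin{equation}\label{eq:adj}
-\dot p=\nabla_zL+(\partial_zf)^\top p+K^\top h,\qquad p(T)=\nabla G(z(T)),\qquad h=B^\top(p-\nabla\phi_\theta).
\end{equation}
The matrix $K(t)\in\R^{m\times n}$ records how the feedback is differentiated with respect to the state. Pontryagin's adjoint has $K=0$. Automatic differentiation through one application of $T_\theta$ has $K=\partial_zT_\theta$. The closed-loop adjoint, which enters the exact gradient, has $K=\partial_zu_\theta$. The JFB direction is
\begin{equation}\label{eq:d}
d_x(\theta)=-\int_0^T\eta(t)\,(\partial_\theta\nabla\phi_\theta)^\top B\,h\,dt .
\end{equation}
For $U=\R^m$, stationarity gives $h=\nabla_uL+B^\top p$, and $\partial_\theta T_\theta=-\eta B^\top\partial_\theta\nabla\phi_\theta$. Hence \eqref{eq:d} is exactly the direction $\int(\partial_\theta T_\theta)^\top h\,dt$ of \cite{g25,g26}. With active constraints we take \eqref{eq:adj}--\eqref{eq:d} as the definition. This omits the Jacobian of $\Pi_U$ and includes the constraint multiplier in $h$.

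\subsection{Training Problem Formulation}

Let $J_x(\theta)$ be the cost of the rollout from $x$, and let $\rho$ be a distribution of initial states. The excess costs are
\[
\Delta_x(\theta)=J_x(\theta)-V(0,x),\qquad \Delta(\theta)=\E_{x\sim\rho}\,\Delta_x(\theta).
\]
Parameters lie in a compact convex set $\Theta\subset\R^P$ of diameter $D$. With minibatches $x_{j1},\dots,x_{jM}$, the iteration is
\begin{equation}\label{eq:sgd}
\theta_{j+1}=\Pi_\Theta\Big(\theta_j-\frac{\alpha_j}{M}\sum_{i=1}^Md_{x_{ji}}(\theta_j)\Big),\qquad\theta_0\in\Theta.
\end{equation}
As in \cite{g26}, differential equations and inner problems are solved exactly. We assume that rollouts exist on $[0,T]$ for $\theta\in\Theta$ and $x\in\operatorname{supp}\rho$, and that all selections are measurable.

\section{Convergence Analysis}

\subsection{Notation and Essential Assumptions}

Fix a constant $\Lambda\ge1$ and a relatively open set $\Omega\subseteq[0,T]\times\R^n$ that contains all rollouts. Matrices and higher derivatives carry operator norms.

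\begin{assumption}[No Shocks]\label{as:V}
The functions $f,L,G$ are $C^2$. On $\Omega$, $V$ is $C^1$ and $\nabla V$ is locally $\Lambda$-Lipschitz. From every point of $\Omega$ there is an optimal trajectory with continuous control.
\end{assumption}

Some hypothesis must exclude suboptimal extremals. If a rollout follows one and $\nabla\phi_\theta$ equals its costate, then $h=0$ and JFB does not move.

\begin{assumption}[Concavity at the True Costate]\label{as:H}
For $(t,z)\in\Omega$, the function $\Hc(t,z,\nabla V(t,z),\cdot)$ is $\Lambda^{-1}$-strongly concave on $U$, with maximizer $u^*(t,z)$. Along every rollout, $\|\partial_uf\|\le\Lambda$ and $\|(\partial_u\nabla_z\Hc)(t,z,\nabla V,\cdot)\|\le\Lambda$ on the segment from $u^*$ to $u$.
\end{assumption}

For control-affine dynamics, the first condition says that $L$ is strongly convex in $u$. This holds for the cost $\exp|u|^2$ of \cite{g25}. For other dynamics the \emph{learned} Hamiltonian may be nonconcave, and the solver may return a local maximizer or a saddle point.

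\begin{assumption}[Representation]\label{as:model}
There are $\bar\theta\in\Theta$ and $\zeta\ge0$ such that, for every $\theta\in\Theta$, the function $\psi_\theta=\phi_\theta+\partial_\theta\phi_\theta\,(\bar\theta-\theta)-V$ satisfies $|\nabla_{t,z}\psi_\theta|\le\zeta$ on $\Omega$. Also $\|\partial_\theta\nabla_{t,z}\phi_\theta\|\le\Lambda$ on $\Omega$.
\end{assumption}

If $\phi_\theta$ is affine in $\theta$, then $\psi_\theta=\phi_{\bar\theta}-V$ and $\zeta$ is the approximation error. Section \ref{sec:net} treats wide networks.

\begin{definition}[Admissible Grading]\label{df:grade}
Suppose that along every rollout $\|K\|\le\Lambda$ and the symmetric part of $\partial_zf+BK$ is at most $\omega I$. The inner step $\eta(t)=\eta_0e^{2\lambda t}$, with $\lambda\ge0$, is \emph{admissible} if
\[
6\Lambda^4\int_0^Te^{(\omega-\lambda)s}\,ds\le1 .
\]
\end{definition}

The choice $\lambda=\max(0,\omega+6\Lambda^4)$ is admissible for every horizon. A constant step is admissible for short horizons, and for all horizons if $\omega\le-6\Lambda^4$. When $K=\partial_zT_\theta$, choosing $\eta_0$ so that $\eta(T)\le1$ makes the bounds on $K$ independent of $\lambda$.

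We write
\[
e=\phi_\theta-V,\qquad a(t)=B^\top\nabla e(t,z(t)),\qquad \|g\|_\lambda^2=\int_0^Te^{2\lambda t}|g|^2dt,\qquad W=\int_0^Te^{2\lambda t}dt .
\]

\subsection{Alignment of JFB with the Parameter Error}

The quantity $a$ is unknown, whereas $h$ is computed in the backward pass. The first lemma says that $-h$ approximates $a$, however far $\theta$ is from $\bar\theta$.

\begin{lemma}\label{le:track}
Under Assumptions \ref{as:V}--\ref{as:H} and an admissible grading, every rollout satisfies
\begin{equation}\label{eq:track}
\|h+a\|_\lambda\le\tfrac12\|a\|_\lambda .
\end{equation}
\end{lemma}

\begin{lemma}\label{le:sep}
Let Assumptions \ref{as:V}--\ref{as:model} hold and let $\eta(t)=\eta_0e^{2\lambda t}$ with $\lambda\ge0$. Every rollout that satisfies \eqref{eq:track} also satisfies
\begin{gather*}
\Delta_x(\theta)\le2\Lambda\|h\|_\lambda^2,\qquad |d_x(\theta)|\le\eta_0\Lambda^2\sqrt W\,\|h\|_\lambda,\\
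\inner{d_x(\theta)}{\theta-\bar\theta}\ge\eta_0\|h\|_\lambda\Big(\tfrac23\|h\|_\lambda-\Lambda\sqrt W\zeta\Big).
\end{gather*}
\end{lemma}

The first inequality is a computable certificate of global optimality. The last holds for each sample separately, which is why no variance condition is needed. Both lemmas are proved in Appendix \ref{app:main}.

\subsection{Global Convergence of SGD with JFB}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:V}--\ref{as:model} hold, let the grading be admissible, and let $0<\alpha_j\le\bar\alpha:=(3\eta_0\Lambda^4W)^{-1}$. For every $\theta_0\in\Theta$, every sequence of minibatches in $\operatorname{supp}\rho$ and every $N$, iteration \eqref{eq:sgd} satisfies
\[
\sum_{j<N}\frac{\alpha_j}{M}\sum_{i=1}^M\Delta_{x_{ji}}(\theta_j)\le\frac{4\Lambda D^2}{\eta_0}+8\Lambda^3W\zeta^2\sum_{j<N}\alpha_j .
\]
For independent samples from $\rho$ and $\alpha_j=\bar\alpha$, it follows that
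\begin{equation}\label{eq:rate}
\frac1N\sum_{j<N}\E\,\Delta(\theta_j)\le\frac{12\Lambda^5WD^2}{N}+8\Lambda^3W\zeta^2 .
\end{equation}
If moreover $\zeta=0$, then $\Delta(\theta_j)\to0$ almost surely.
\end{theorem}

The dimensions $n$, $m$ and $P$ do not appear explicitly. When $\zeta=0$ and $\alpha_j=\bar\alpha$, the total excess cost of all training rollouts is finite.

\subsection{Long Horizons}

The factor $W$ is exponential in $T$ when $\lambda>0$. A cutting-plane method pays only for its logarithm. Let $\Theta$ be a ball and fix $\epsilon>0$. Maintain an ellipsoid, initially $\Theta$, and let $\theta$ be its center. A \emph{cut} replaces it by the smallest ellipsoid containing one of its halves. For each new initial state $x$:
\begin{enumerate}
\item While $\theta\notin\Theta$, cut with a half-space through $\theta$ that contains $\Theta$.
\item Roll out from $x$. If $2\Lambda\|h\|_\lambda^2>\epsilon$, cut with $\{\theta':\inner{d_x(\theta)}{\theta-\theta'}\ge0\}$.
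\end{enumerate}

\begin{theorem}\label{th:cut}
Let Assumptions \ref{as:V}--\ref{as:model} hold with $\zeta^2\le\epsilon/(18\Lambda^5W)$, and let the grading be admissible. For every sequence of initial states in $\operatorname{supp}\rho$, this method makes at most
\[
P(P+1)\Big(2\lambda T+\log_+\frac{18\Lambda^5D^2T}{\epsilon}\Big)
\]
cuts. Every rollout that causes no cut has $\Delta_x\le\epsilon$.
\end{theorem}

To tolerate a polynomially small model error, we use stability of the optimal flow. Let $b(t,z)=f(t,z,u^*(t,z))$, and let $X_{t,s}$ be its flow from time $t$ to time $s$.

\begin{assumption}[Smooth and Stable Optimal Flow]\label{as:stab}
We have $U=\R^m$, $\Lambda\ge\max(2,n)$ and $\phi_\theta(T,\cdot)=G$. A set $\Omega_0$ contains all rollouts and is forward invariant under $X$. Its $1/\Lambda$-neighborhood in $[0,T]\times\R^n$ lies in $\Omega$. Moreover:
\begin{enumerate}
\item The $(t,z)$-derivatives of $V$ and $\phi_\theta$ of orders $1$ to $4$ are continuous and bounded by $\Lambda$ on $\Omega$.
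\item For $(t,z)\in\Omega$, $|q-\nabla V|<1/\Lambda$ and $|u-u^*|\le1$, the derivatives of $\mathsf u$, $f$ and $L$ of orders $1$ to $3$ are continuous and bounded by $\Lambda$, and $|f|\le\Lambda$.
\item For $(t,z)\in\Omega_0$ we have $\|\partial_zX_{t,s}(z)\|\le\kappa(s-t)$, where $\kappa\le\Lambda$ and $\int_0^T\kappa\le\Lambda$.
\end{enumerate}
\end{assumption}

Item 3 holds with a constant independent of $T$ if perturbations of optimal trajectories decay exponentially. It holds with a constant polynomial in $T$ if they grow at most polynomially. No such property is assumed of the learned feedback.

The safeguard monitors the Hamilton--Jacobi--Bellman residual
\[
R_\theta(t,z)=\partial_t\phi_\theta-\Hc(t,z,\nabla\phi_\theta,u_\theta).
\]
Fix $\sigma>0$ and a grid in $[0,T]$ that contains both endpoints and has mesh at most $\sigma^{3/2}$. At iteration $j$, draw $M$ independent initial states from $\rho$ and process each rollout as follows.
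\begin{enumerate}
\item At every grid time $t$, evaluate $R_\theta$ at $\lceil144\log(2M(j+1)^2)\rceil$ independent probes $z'=z(t)+\sigma(\xi+\xi')/(2\sqrt n)$. Here $\xi,\xi'$ are independent and uniform on $\{\pm1\}^n$.
\item If $|R_\theta|\le\sigma^{5/2}$ at every probe, \emph{accept}. Set $g=\frac{\sigma}{\eta_0T}d_x(\theta)$, using the constant inner step $\eta_0$.
\item Otherwise \emph{reject}. Choose a violating probe $(t,z')$ with the largest $t$, and set
\[
g=\sigma^3\operatorname{sign}(R_\theta(t,z'))\,\nabla_\theta\big[\partial_t\phi_\theta+\inner{\nabla\phi_\theta}{\hat f}\big](t,z'),
\]
where $\hat f=f(t,z',u_\theta(t,z'))$ is held fixed.
\end{enumerate}
Subtract the minibatch average of $g$ from $\theta_j$ and project onto $\Theta$. The safeguard itself uses no derivative of the inner solver.

\begin{theorem}\label{th:safe}
There is a universal constant $c$ with the following property. Let Assumptions \ref{as:V}--\ref{as:model} and \ref{as:stab} hold, with $\sigma\le\Lambda^{-c}$ and $\zeta\le\sigma^3$. Suppose that $\|K-\partial_zu_\theta\|\le\sigma^{1/2}$ wherever $|\nabla e|<1/\Lambda$. Let $F_j$ be the fraction of rollouts rejected at iteration $j$. Then, for every $\theta_0\in\Theta$ and every $N$,
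\[
\sum_{j<N}\E\Big[F_j+\frac{\Delta(\theta_j)}{T}\Big]\le\sigma^{-6}\big(2D^2+1+N\zeta^2\big).
\]
If $\zeta=0$, then almost surely only finitely many rollouts are rejected and $\Delta(\theta_j)\to0$.
\end{theorem}

The tolerance $\sigma$ does not depend on the target accuracy. For an exact model, all updates are eventually ordinary JFB updates, and they drive the excess cost to zero. The proof is in Appendix \ref{app:safe}.

\section{Examples}

\subsection{Wide Two-Layer Networks}\label{sec:net}

Write $\mathbf z=(t,z,1)$ and consider a network of even width $w$,
\[
\phi_\theta(t,z)=G(z)+\frac{T-t}{\sqrt w}\sum_{i=1}^ws_i\,\varphi(\inner{\theta_i}{\mathbf z}).
\]
For $i\le w/2$, set $s_i=1=-s_{i+w/2}$ and draw $\theta_i^0=\theta_{i+w/2}^0$ independently from a distribution $\nu$. Let $\Theta=\{\theta:|\theta_i-\theta_i^0|\le\Lambda_0/\sqrt w\text{ for all }i\}$, so that $D=2\Lambda_0$. The activation $\varphi=\log\cosh$ used in \cite{g25} is allowed.

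\begin{proposition}\label{pr:net}
Suppose that on $\Omega$
\[
V(t,z)=G(z)+(T-t)\int\varphi'(\inner{\vartheta}{\mathbf z})\inner{\beta(\vartheta)}{\mathbf z}\,d\nu(\vartheta).
\]
Let $\Lambda_0\ge\max(2,n,T)$ bound $|\mathbf z|$ on $\Omega$, and $|\vartheta|$ and $|\beta(\vartheta)|$ on $\operatorname{supp}\nu$. Let it also bound the derivatives of $\varphi\in C^5$ of orders $1$ to $5$, and those of $G\in C^4$ of orders $1$ to $4$ on $\Omega$. Then there is $C$, a universal power of $\Lambda_0$, such that the following holds with probability at least $1-1/w$. All conditions on $\phi_\theta$ in Assumptions \ref{as:model} and \ref{as:stab} are satisfied for $\Lambda\ge C$, with $\zeta^2=C\log w/w$.
\end{proposition}

Suppose the remaining hypotheses of Theorem \ref{th:safe} hold with such a $\Lambda$, and let $\epsilon\le1$. On this event, width $\operatorname{poly}(\Lambda)\,\epsilon^{-1}\log(2/\epsilon)$ and $\operatorname{poly}(\Lambda)/\epsilon$ iterations give $\E\Delta/T\le\epsilon$ for a uniformly chosen iterate.

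\subsection{A Problem on Which the Exact Gradient Fails}

\begin{proposition}\label{pr:trap}
There is a scalar linear-quadratic problem with a one-parameter linear model that satisfies Assumptions \ref{as:V}--\ref{as:model} and \ref{as:stab} with $\zeta=0$ and has the following property. From an open set of initial parameters, exact gradient descent with a small constant learning rate converges to a point with $\Delta>0$. The same is true of JFB with $\eta\equiv1$ and $K=\partial_zT_\theta$.
\end{proposition}

Thus the grading cannot be dropped from Theorem \ref{th:main}, nor the safeguard from Theorem \ref{th:safe}. On this problem graded JFB reaches the optimum from every initialization, so it must sometimes move uphill. Both propositions are proved in Appendix \ref{app:ex}.

\section{Discussion}

In Theorem \ref{th:main}, the bias of JFB is what removes the spurious minima. Grading $\eta$ changes neither the controller nor the objective. It changes the update into one that moves toward $\bar\theta$ on every sample, up to model error. The proof never inverts $I-\partial_uT_\theta$. This is why it allows noncontractive maps and local maximizers of the learned Hamiltonian.

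\textbf{Limitations.} Shocks in the visited region are excluded, and obstacle avoidance typically creates them. Bang-bang problems violate Assumption \ref{as:H}. We verify Assumption \ref{as:model} only for linear models and networks near initialization. Theorem \ref{th:cut} counts exact rollouts, not arithmetic operations. Theorem \ref{th:safe} needs the feedback Jacobian in the adjoint equation to a fixed accuracy, so it does not in general cover $K=0$ or $K=\partial_zT_\theta$. Its polynomial has high degree. We have not run numerical experiments.

\section{Conclusion}

Under smoothness, concavity at the true costate and representability, graded JFB learns a globally optimal feedback at rate $1/N$, up to model error. The exponential dependence on the horizon can be removed for very accurate models and for smooth problems with a stable optimal flow. It remains open whether a polynomially accurate model suffices without stability.

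\appendix

\section{Proof of Main Result}\label{app:main}

We first show that, under Assumptions \ref{as:V}--\ref{as:H}, every rollout satisfies
\begin{equation}\label{eq:eb}
|u-u^*|\le\Lambda|a|,\qquad \Ac(t,z,u)\le\tfrac\Lambda2|a|^2 .
\end{equation}
Since $-\nabla_u\Hc(t,z,\nabla\phi_\theta,u)=\nabla_u\Ac+a$, the fixed-point condition gives $\inner{\nabla_u\Ac(u)+a}{u^*-u}\ge0$. The function $\Ac$ is $\Lambda^{-1}$-strongly convex on $U$ and has minimum $0$ at $u^*$. Hence
\[
\frac{|u-u^*|^2}{2\Lambda}\le\Ac(u)\le\inner{\nabla_u\Ac(u)}{u-u^*}-\frac{|u-u^*|^2}{2\Lambda}\le|a|\,|u-u^*|-\frac{|u-u^*|^2}{2\Lambda},
\]
which implies both claims.

\subsection{Proof of Lemma \ref{le:track}}

Put $q^*(t)=\nabla V(t,z(t))$ and $r=p-q^*$. Then $r$ is absolutely continuous, $r(T)=0$ and $h+a=B^\top r$.

\emph{Step 1: the derivative of $q^*$.} Fix $t<T$ at which $q^*$ is differentiable and $\dot z=f(t,z,u)$. Let $(\bar z,\bar u)$ be optimal from $(t,z(t))$ with $\bar u$ continuous. Since $\Ac$ vanishes along it, $\bar u(t)=u^*(t,z(t))$. Let $\bar p$ be its Pontryagin adjoint.

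The cost of applying the open-loop control $\bar u$ from $(s,y)$ is at least $V(s,y)$, with equality at $y=\bar z(s)$. Its gradient in $y$ at that point is $\bar p(s)$. Therefore $\bar p(s)=\nabla V(s,\bar z(s))$ for $s\ge t$ close to $t$, and
\[
|q^*(s)-\bar p(s)|\le\Lambda|z(s)-\bar z(s)|.
\]
Divide by $s-t$ and let $s\downarrow t$ to obtain
\[
\big|\dot q^*-\nabla_z\Hc(t,z,q^*,u^*)\big|\le\Lambda|f(t,z,u)-f(t,z,u^*)|\le\Lambda^2|u-u^*| .
\]

\emph{Step 2: the equation for $r$.} Equation \eqref{eq:adj} can be written as
\[
\dot p=\nabla_z\Hc(t,z,q^*,u)-(\partial_zf)^\top r-K^\top(B^\top r-a).
\]
Subtracting and using \eqref{eq:eb}, we find for almost every $t$ that
\[
-\dot r=(\partial_zf+BK)^\top r+g,\qquad|g|\le\Lambda|a|+(\Lambda+\Lambda^2)|u-u^*|\le3\Lambda^3|a| .
\]

\emph{Step 3: the weighted estimate.} Gr\"onwall's inequality, applied backward from $T$, gives
\[
e^{\lambda t}|B^\top r(t)|\le3\Lambda^4\int_t^Te^{(\omega-\lambda)(s-t)}\,e^{\lambda s}|a(s)|\,ds .
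\]
Young's convolution inequality and Definition \ref{df:grade} yield $\|B^\top r\|_\lambda\le\frac12\|a\|_\lambda$. \qed

\subsection{Proof of Lemma \ref{le:sep}}

By \eqref{eq:track}, $\|a\|_\lambda\le2\|h\|_\lambda$. Equations \eqref{eq:pd} and \eqref{eq:eb} then give $\Delta_x\le\frac\Lambda2\|a\|_\lambda^2\le2\Lambda\|h\|_\lambda^2$. The bound on $|d_x|$ follows from \eqref{eq:d} and Cauchy--Schwarz.

For the last claim, $\partial_\theta\phi_\theta\,(\theta-\bar\theta)=e-\psi_\theta$ gives
\[
\eta_0^{-1}\inner{d_x}{\theta-\bar\theta}=-\inner{a}{h}_\lambda+\inner{B^\top\nabla\psi_\theta}{h}_\lambda .
\]
The second term is at least $-\Lambda\sqrt W\zeta\|h\|_\lambda$. With $v=h+a$, inequality \eqref{eq:track} implies
\[
-\inner ah_\lambda-\tfrac23\|h\|_\lambda^2=\tfrac13\|a\|_\lambda^2+\tfrac13\inner av_\lambda-\tfrac23\|v\|_\lambda^2\ge\big(\tfrac13-\tfrac16-\tfrac16\big)\|a\|_\lambda^2=0 .
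\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{th:main}}

Let $\alpha\le\bar\alpha$ and $H=\|h\|_\lambda$. Lemma \ref{le:sep} gives
\[
2\alpha\inner{d_x}{\theta-\bar\theta}-\alpha^2|d_x|^2\ge\alpha\eta_0\big(H^2-2\Lambda\sqrt W\zeta H\big)\ge\alpha\eta_0\big(\tfrac12H^2-2\Lambda^2W\zeta^2\big).
\]
Every rollout that satisfies \eqref{eq:track} therefore satisfies
\begin{equation}\label{eq:step}
|\theta-\alpha d_x-\bar\theta|^2\le|\theta-\bar\theta|^2-\alpha\eta_0\Big(\frac{\Delta_x(\theta)}{4\Lambda}-2\Lambda^2W\zeta^2\Big).
\end{equation}
By Lemma \ref{le:track}, this applies to all rollouts. The squared norm is convex, and $\Pi_\Theta$ does not increase the distance to $\bar\theta$. Hence the minibatch average of the right side bounds $|\theta_{j+1}-\bar\theta|^2$. Summing over $j$ proves the first claim.

For independent samples, $\E\Delta_{x_{ji}}(\theta_j)=\E\Delta(\theta_j)$, which gives \eqref{eq:rate}. If $\zeta=0$, the nonnegative series $\sum_j\Delta(\theta_j)$ has finite expectation. Its terms therefore tend to zero almost surely. \qed

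\subsection{Proof of Theorem \ref{th:cut}}

Let $\varrho^2=\epsilon/(18\Lambda^5W)$, so that $\zeta\le\varrho$. A rollout that causes a cut has $H=\|h\|_\lambda>3\Lambda^2\sqrt W\varrho$. For $|\theta'-\bar\theta|\le\varrho$, Lemmas \ref{le:track} and \ref{le:sep} give
\[
\inner{d_x}{\theta-\theta'}\ge\eta_0H\big(\tfrac23H-2\Lambda^2\sqrt W\varrho\big)>0 .
\]
Thus $d_x\ne0$, and every cut of either kind retains the set $\bar\theta+\min(1,\varrho/D)(\Theta-\bar\theta)$. A central cut multiplies the volume by at most $e^{-1/(2(P+1))}$ \cite[Chapter 3]{gls}. There are therefore at most $2P(P+1)\log_+(D/\varrho)$ cuts, and $W\le Te^{2\lambda T}$ gives the stated bound. The last claim is the first inequality of Lemma \ref{le:sep}. \qed

\section{Proof of Theorem \ref{th:safe}}\label{app:safe}

Here $C$ denotes a universal power of $\Lambda$ that may change from line to line, and $O(x)$ means bounded in norm by $Cx$. Neither depends on $\sigma$. We use finitely many inequalities of the form $C\sigma^\gamma<1$ with universal $\gamma>0$. They all hold once $c$ is large enough.

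\emph{Outline of proof.} We transfer stability from optimal trajectories to nearby rollouts. We then show that $\nabla e$ is small back to, and including, the last grid time at which the derivatives of $R_\theta$ are large. The probes detect that time. Finally, both kinds of update reduce $|\theta-\bar\theta|^2$, up to model error.

For $(t,z)\in\Omega$ and $|y|<1/\Lambda$, define
\[
S(t,z,y)=\partial_tV-\Hc\big(t,z,\nabla V+y,\mathsf u(t,z,\nabla V+y)\big).
\]
Its derivatives of orders $1$ to $3$ are $O(1)$. Strong concavity gives $\mathsf u(t,z,\nabla V)=u^*$, so $S(t,z,0)=0$. Stationarity of $\mathsf u$ gives $\nabla_yS=f(t,z,\mathsf u)$, so $\nabla_yS(t,z,0)=b$. Wherever $|\nabla e|<1/\Lambda$, we have
\begin{equation}\label{eq:RS}
R_\theta=\partial_te+S(t,z,\nabla e),\qquad\dot z=\nabla_yS(t,z,\nabla e),
\end{equation}
and the derivatives of $R_\theta$ of orders $1$ to $3$ are $O(1)$. Along a rollout, write $\varepsilon=\nabla e$, $E=\nabla^2e$ and $A=\partial_zb$. Both $\varepsilon$ and $E$ vanish at $T$.

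\subsection{Stability Along a Rollout}

\begin{lemma}\label{le:stab}
Suppose a rollout satisfies $|\dot z-b(t,z)|\le\sigma^{1/2}$ on $[\tau,T]$. On this interval let
\[
-\dot v=A^\top v+g,\qquad-\dot Y=A^\top Y+YA+Z,\qquad v(T)=0,\quad Y(T)=0 .
\]
Then $\|v\|_{L^k}\le2\Lambda\|g\|_{L^k}$ for $k\in\{2,\infty\}$, and $\|Y\|_{L^\infty}\le2\Lambda^2\|Z\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Fix $t\ge\tau$ and let $\bar z(s)=X_{t,s}(z(t))$. Differentiating $s'\mapsto X_{s',s}(z(s'))$ gives
\[
z(s)-\bar z(s)=\int_t^s\partial_zX_{s',s}(z(s'))\,\big(\dot z(s')-b(s',z(s'))\big)\,ds' .
\]
Hence $|z-\bar z|\le\Lambda\sigma^{1/2}$. The matrix $\bar A(s)=\partial_zb(s,\bar z(s))$ therefore satisfies $A-\bar A=O(\sigma^{1/2})$. With $\Phi(s)=\partial_zX_{t,s}(z(t))$, we have $\dot\Phi=\bar A\Phi$ and
\[
v(t)=\int_t^T\Phi^\top\big(g+(A-\bar A)^\top v\big)\,ds .
\]
Thus $|v(t)|\le\int_t^T\kappa(s-t)(|g|+C\sigma^{1/2}|v|)\,ds$. Apply Young's inequality and absorb the term containing $v$. For $Y$, differentiate $\Phi^\top Y\Phi$ in the same way and use $\int\kappa^2\le\Lambda^2$.
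\end{proof}

\subsection{The Final Segment of a Rollout}

Call a grid time $t$ \emph{quiet} if, at $(t,z(t))$,
\[
|\varepsilon|<1/\Lambda,\qquad|\nabla R_\theta|\le6\Lambda\sigma^{3/2},\qquad\|\nabla^2R_\theta\|\le16\Lambda\sigma^{1/2}.
\]
Let $t_*$ be the last grid time that is not quiet, or $0$ if there is none. It is determined by the rollout and does not depend on the probes.

\begin{lemma}\label{le:tail}
For $t\in[t_*,T]$ we have $E(t)=O(\sigma^{1/2})$, and $\nabla e(t,z')=O(\sigma^{3/2})$ whenever $|z'-z(t)|\le\sigma$.
\end{lemma}

\begin{proof}
The case $t_*=T$ is immediate, so assume $t_*<T$. Let $\tau\in[t_*,T)$ be minimal such that $|\varepsilon|\le\sigma$ and $\|E\|\le\sigma^{1/4}$ on $[\tau,T]$. On this interval \eqref{eq:RS} holds and $\dot z-b=O(\sigma)$, so Lemma \ref{le:stab} applies.

Every $t\in(\tau,T]$ lies at most $\sigma^{3/2}$ before a quiet grid time. Hence $\nabla R_\theta=O(\sigma^{3/2})$ and $\nabla^2R_\theta=O(\sigma^{1/2})$ along the rollout on $[\tau,T]$. Differentiate \eqref{eq:RS} in $z$ and expand $S$ about $y=0$:
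\begin{align*}
\nabla R_\theta&=\dot\varepsilon+\nabla_zS=\dot\varepsilon+A^\top\varepsilon+O(|\varepsilon|^2),\\
\nabla^2R_\theta&=\dot E+S_{zz}+S_{zy}E+ES_{yz}+ES_{yy}E=\dot E+A^\top E+EA+O(|\varepsilon|+\|E\|^2).
\end{align*}
Lemma \ref{le:stab} gives $|\varepsilon|\le C\sigma^{3/2}<\sigma$ and $\|E\|\le C\sigma^{1/2}<\sigma^{1/4}$ on $[\tau,T]$. By continuity and minimality, $\tau=t_*$. Finally, $|\nabla e(t,z')|\le|\varepsilon|+\sigma\|E\|+C\sigma^2$.
\end{proof}

\subsection{Detection}

\begin{lemma}\label{le:probe}
If $t_*$ is not quiet, each probe at $t_*$ has $|R_\theta|>\sigma^{5/2}$ with probability at least $1/144$.
\end{lemma}

\begin{proof}
By Lemma \ref{le:tail}, \eqref{eq:RS} holds on the probed ball. In particular, one of the two derivative bounds in the definition of quiet must fail.

Let $Q(\xi,\xi')$ be the second-order Taylor polynomial of $R_\theta(t_*,\cdot)$ at $z(t_*)$, evaluated at the probe. The remainder is at most $C\sigma^3\le\sigma^{5/2}$. The coefficients of $\xi_i$ and $\xi_i'$ in $Q$ both equal $\sigma\partial_iR_\theta/(2\sqrt n)$. The coefficient of $\xi_i\xi_k'$ is $\sigma^2\partial_{ik}R_\theta/(4n)$. Parseval's identity and $\Lambda\ge n$ give
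\[
\E Q^2\ge\frac{\sigma^2|\nabla R_\theta|^2}{2n}+\frac{\sigma^4\|\nabla^2R_\theta\|^2}{16n^2}>16\sigma^5 .
\]
Bonami's lemma \cite[Chapter 9]{od} states that $\E Q^4\le9^k(\E Q^2)^2$ for a polynomial of degree $k$ in independent signs. By the Paley--Zygmund inequality, $Q^2>\frac14\E Q^2$ with probability at least $(3/4)^2/81=1/144$. On that event $|Q|>2\sigma^{5/2}$.
\end{proof}

Call iteration $j$ \emph{bad} if, for one of its rollouts, $t_*$ is not quiet and no probe at $t_*$ exceeds the threshold. By Lemma \ref{le:probe}, this has probability at most $1/(2(j+1)^2)$. The expected number of bad iterations is thus less than $1$. In every other iteration, accepted rollouts have $t_*=0$, and rejected rollouts use a probe with $t\ge t_*$.

\subsection{Progress of the Updates}

By \eqref{eq:pd} and \eqref{eq:eb}, every rollout has $\Delta_x/T\le2\Lambda^5$. We claim that every rollout of an iteration that is not bad satisfies
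\begin{equation}\label{eq:prog}
|\theta-g-\bar\theta|^2\le|\theta-\bar\theta|^2-\sigma^6\big(\mathbf 1_{\text{rejected}}+\Delta_x/T\big)+\zeta^2 .
\end{equation}

\emph{Step 1: rejected rollouts.} At the chosen probe, $y=\nabla e(t,z')=O(\sigma^{3/2})$ by Lemma \ref{le:tail}, and $\hat f=\nabla_yS(t,z',y)$. Let $\hat g=\nabla_\theta[\partial_t\phi_\theta+\inner{\nabla\phi_\theta}{\hat f}]$, which is $O(1)$. Assumption \ref{as:model} and \eqref{eq:RS} give
\[
\inner{\hat g}{\theta-\bar\theta}=\partial_te+\inner{y}{\nabla_yS}+O(\zeta)=R_\theta-\big(S-\inner y{\nabla_yS}\big)+O(\zeta)=R_\theta+O(\sigma^3).
\]
The last equality uses $S-\inner y{\nabla_yS}=O(|y|^2)$, which follows from $S(t,z',0)=0$. Since $|R_\theta|>\sigma^{5/2}$,
\[
2\inner g{\theta-\bar\theta}-|g|^2\ge2\sigma^{11/2}-C\sigma^6\ge\sigma^6(1+2\Lambda^5).
\]
This proves \eqref{eq:prog}.

\emph{Step 2: accepted rollouts.} Now Lemma \ref{le:tail} holds on all of $[0,T]$. Put $K^*=\partial_zu^*$. The chain rule gives $\partial_zu_\theta-K^*=O(|\varepsilon|+\|E\|)$. Hence
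\[
K-K^*=O(\sigma^{1/2}),\qquad\partial_zf+BK=A+O(\sigma^{1/2}).
\]
Because $V$ is $C^2$ and $\nabla_u\Ac=-a$, direct differentiation of $r=p-\nabla V$ gives
\[
-\dot r=(\partial_zf+BK)^\top r+\Gamma(u)-(K-K^*)^\top a,\qquad\Gamma(u):=\nabla_z\Ac+K^{*\top}\nabla_u\Ac .
\]
The pair $(z,u^*)$ minimizes $\Ac(t,\cdot,\cdot)$, so $\Gamma(u^*)=0$. Differentiating the identity $\nabla_u\Ac(t,z,u^*(t,z))=0$ in $z$ shows that $\partial_u\Gamma(u^*)=0$ as well. By \eqref{eq:eb}, $\Gamma(u)=O(|a|^2)=O(\sigma^{3/2}|a|)$. Therefore
\[
-\dot r=A^\top r+O\big(\sigma^{1/2}(|a|+|r|)\big).
\]
Lemma \ref{le:stab} now gives $\|h+a\|_{L^2}\le\Lambda\|r\|_{L^2}\le C\sigma^{1/2}\|a\|_{L^2}$. Thus \eqref{eq:track} holds with $\lambda=0$, for which $W=T$. Apply \eqref{eq:step} with $\alpha\eta_0=\sigma/T$. The squared distance decreases by at least $\sigma\Delta_x/(4\Lambda T)-2\sigma\Lambda^2\zeta^2$, which implies \eqref{eq:prog}.

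\emph{Step 3: summation.} Let $I_j=F_j+(MT)^{-1}\sum_i\Delta_{x_{ji}}(\theta_j)$, so that $\sigma^6I_j\le1$. Average \eqref{eq:prog} over the minibatch and project. For bad iterations, use only $\theta_{j+1}\in\Theta$. In all cases,
\[
|\theta_{j+1}-\bar\theta|^2\le|\theta_j-\bar\theta|^2-\sigma^6I_j+\zeta^2+(D^2+1)\mathbf 1_{j\text{ bad}} .
\]
Taking expectations and summing proves the stated bound. If $\zeta=0$, then $\sum_jF_j$ and $\sum_j\Delta(\theta_j)$ are almost surely finite. A nonzero $F_j$ is at least $1/M$, so the remaining claims follow. \qed

\section{Proofs for the Examples}\label{app:ex}

\subsection{Proof of Proposition \ref{pr:net}}

Here $C$ denotes a universal power of $\Lambda_0$. Put $\chi(\vartheta;t,z)=(T-t)\varphi(\inner\vartheta{\mathbf z})$. For $|\vartheta|\le2\Lambda_0$ and $|\mathbf z|\le\Lambda_0$, every derivative of $\chi$ of order at most $5$ that involves $\vartheta$ is bounded by $C$. The symmetric initialization gives
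\[
\phi_\theta-G=w^{-1/2}\sum_is_i\big(\chi(\theta_i)-\chi(\theta_i^0)\big).
\]
Since $|\theta_i-\theta_i^0|\le\Lambda_0/\sqrt w$, the $(t,z)$-derivatives of this function up to order $4$ are bounded by $C$. Cauchy--Schwarz gives $\|\partial_\theta\nabla_{t,z}\phi_\theta\|\le C$. The terminal condition holds by construction.

Set $\bar\theta_i=\theta_i^0+s_i\beta(\theta_i^0)/\sqrt w$, so that $\bar\theta\in\Theta$. The linearizations of the network at $\theta$ and at $\theta^0$, both evaluated at $\bar\theta$, each differ from $\phi_{\bar\theta}$ by a Taylor remainder. The $(t,z)$-gradient of each remainder is at most $w^{-1/2}\cdot w\cdot C/w$. Up to an error $C/\sqrt w$, we thus have
\[
\nabla_{t,z}\psi_\theta=\frac2w\sum_{i\le w/2}Z(\theta_i^0)-\int Z\,d\nu,\qquad Z(\vartheta)=\nabla_{t,z}\inner{\nabla_\vartheta\chi(\vartheta)}{\beta(\vartheta)} .
\]
The function $Z$ is bounded by $C$ and is $C$-Lipschitz in $(t,z)$. The ball $|\mathbf z|\le\Lambda_0$ has a $1/w$-net with at most $(3\Lambda_0w)^{n+1}$ points. Apply Hoeffding's inequality to each coordinate at each point of the net. A union bound shows that the displayed difference is at most $C\sqrt{\log w/w}$ everywhere, with probability at least $1-1/w$. \qed

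\subsection{Proof of Proposition \ref{pr:trap}}

Take $f=u$, $L=u^2/2$, $G=0$, $T=99$ and $x=1$. Then $V=0$ and the optimal flow is the identity. Let $\Theta=[0,2]$ and
\[
\phi_\theta(t,z)=\tfrac12\theta k(t)z^2,\qquad k(t)=(100-t)^{-1}-(100-t)^{-\ell},
\]
where $\ell$ is a large integer. We have $k\ge0$, $k(T)=0$ and $u_\theta=-\theta kz$. All four assumptions hold with $\bar\theta=0$, $\zeta=0$, $\Omega_0=[0,T]\times[-1,1]$, $\Omega=[0,T]\times(-2,2)$ and $\Lambda$ large. The excess cost is
\[
\Delta(\theta)=\frac{\theta^2}2\int_0^Tk(t)^2\exp\Big(-2\theta\int_0^tk\Big)dt .
\]
As $\ell\to\infty$, dominated convergence gives
\[
200\,\Delta(\theta)\to\theta^2\,100^{1-2\theta}\int_1^{100}s^{2\theta-2}ds .
\]
At $\theta=\frac12,1,2$ the limits are $\frac14\log100>1.15$, $0.99$ and $\frac43(1-10^{-6})$, respectively. For large $\ell$, the minimum of $\Delta$ over $[\frac12,2]$ is therefore attained at an interior point $\theta^\dagger$, and $\Delta(\theta^\dagger)>0$.

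The function $\Delta$ is analytic and nonconstant. Hence $\Delta'(\theta)$ has the sign of $\theta-\theta^\dagger$ in a neighborhood of $\theta^\dagger$. Gradient descent with a learning rate below $1/\max_\Theta|\Delta''|$ converges monotonically to $\theta^\dagger$ from that neighborhood. For $\eta\equiv1$, the map $T_\theta(u)=-\nabla\phi_\theta$ does not depend on $u$. Thus $\partial_zT_\theta=\partial_zu_\theta$ and $\partial_\theta T_\theta=\partial_\theta u_\theta$, and JFB coincides with the exact gradient. \qed

\end{document}
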